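# Learning from Selected Samples: How Much Clean Data Corrects an Arbitrary Bias

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large datasets are often filtered by a selection rule that the analyst does not know. If the rule is arbitrary, even a Gaussian population cannot be identified, so existing methods restrict the rule. We leave it unrestricted, assume only that it keeps an $\alpha$ fraction of the population, and ask how many unbiased observations are needed in addition. We determine this number up to constants for three basic problems in dimension $d$. Let $L=\log(1/\alpha)$, let $\varepsilon$ be the target error, and let $d$ be large. A Gaussian mean needs $\Theta(L^2/\varepsilon^4)$ unbiased observations. Linear regression with Gaussian covariates and an unknown noise law needs $\Theta(L/\varepsilon^4)$. Neither number depends on $d$. An arbitrary Gaussian needs $\Theta(dL^2/\varepsilon^4)$, compared with $\Theta(d^2/\varepsilon^2)$ without the biased data. For fixed $\alpha$ and $\varepsilon$, a polynomial-time estimator attains these rates, up to an additive $O(L^4)$ in regression. The biased sample must be exponentially large in $1/\varepsilon^2$, and we prove that no saving is possible otherwise.

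## 1. Introduction

The data that organizations hold in bulk are rarely a random sample of the population they care about. A record exists because a person applied, responded or was approved, and these decisions may depend on the very outcome under study. A representative sample can often be collected, but at a much higher cost per record. Two examples illustrate the situation.

**Example 1 (Lending).** A lender regresses repayment on applicant features, but sees repayment only for approved loans. Loan officers use unrecorded information, so approval depends on both the features and the regression noise. The lender can obtain unbiased records by approving a few applicants at random, and bears the losses on those loans.

**Example 2 (Volunteer Cohorts).** A health agency wants the joint distribution of many biomarkers. It has a large cohort of volunteers, whose participation depends on their health in unknown ways. It can afford to examine only a small random sample of residents.

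We call the two sources *biased* and *clean* data. Biased data alone do not suffice: Daskalakis et al. (2018) show that a Gaussian truncated to an arbitrary unknown set cannot be estimated from any number of samples. Clean data alone suffice, but their number must grow with the number of parameters.

Can the biased data reduce this number when nothing is known about the form of the selection rule? The literature on unknown truncation leaves this case open, and we know of no earlier bound that improves on discarding the biased data. There is reason for doubt. Selection can move a mean by a constant in any of $d$ directions, so the bias seems as hard to estimate as the mean itself.

However, one biased distribution cannot be explained by shifts in all directions at once. Selection only removes mass, so every candidate population must put mass wherever the biased distribution does. We show that this confines the bias to a set of low complexity, which can be learned from the biased data. Clean data are then needed only to locate the bias within that set. This gives the optimal clean sample size for means, regression coefficients and full Gaussian distributions.

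### 1.1. Approaches to Selection Bias

The classical remedy is to model the selection rule (Heckman 1979), sometimes with the help of a fresh random sample (Hirano et al. 2001). Without a model, one can report the set of parameters consistent with the data (Manski 2003). Our first upper bound controls the metric entropy of that set.

In high dimension, Daskalakis et al. (2018, 2019) give efficient algorithms for Gaussians and regression when the truncation set is known. Unknown sets can be handled if they have bounded VC dimension or Gaussian surface area (Kontonis et al. 2019, Lee et al. 2024), and fast algorithms exist for halfspaces (Liu et al. 2026). Another line of work allows an irregular rule but requires *every* point to be observed with probability bounded away from zero (Ma et al. 2024, Diakonikolas et al. 2026, Verchand et al. 2026). Each of these restrictions makes the parameter identifiable. We impose none of them.

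### 1.2. Other Related Work

The closest result is due to Chen et al. (2025), in the semi-verified model of Charikar et al. (2017). There, outliers are *added* to a Gaussian with identity covariance. They find a list of $\exp(O(L^2/\varepsilon^2))$ candidate means and choose from it with $O(L^2/\varepsilon^4)$ trusted samples, in time doubly exponential in $1/\varepsilon^2$. Their model requires the observed density to dominate a multiple of the true one, which fails under truncation. The mean case of our Lemma 1 adapts their use of a partition of space together with Sudakov's inequality. The regression and covariance results, and our efficient estimator, need different arguments.

Our estimators first fit the abundant biased data and then correct the fit on scarce clean data. Kallus et al. (2018) and Bastani (2021) use this two-step design under the assumption that the bias is parametric or sparse, respectively. Here the structure of the bias is proved. We estimate the biased density by its Hermite expansion, as do Kontonis et al. (2019). Moving a random point into a large set by a short step is the theme of computational concentration of measure (Etesami et al. 2020). We use the direction of that step as an estimate.

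### 1.3. Contributions

1. *Sample Complexity:* We give matching upper and lower bounds on the clean sample size under arbitrary selection, in all of $d$, $\alpha$ and $\varepsilon$, for three problems.
2. *Algorithm:* We give one estimator for all three problems that runs in polynomial time for fixed $\alpha$ and $\varepsilon$.
3. *Limits:* We show how large the biased sample must be before it helps, and that binary covariates raise the cost of regression by a factor of order $\log d$.

## 2. Problem Formulation

*Preliminaries:* Let $\gamma$ be the standard Gaussian measure on $\mathbb R^d$. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices, and $\|X\|_{L^p}=(\mathbb E\|X\|^p)^{1/p}$. The letters $c,C$ denote positive absolute constants that may change from line to line. Facts (F1)–(F8) are standard results stated in Appendix C.

**Definition 1.** A distribution $P$ is an *$\alpha$-selection* of $G$ if $P(A)\le G(A)/\alpha$ for all measurable $A$.

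Equivalently, a draw $z\sim G$ is kept with some probability $\pi(z)$, where $\mathbb E\pi\ge\alpha$, and $P$ is the law of a kept draw. Truncation is the case where $\pi$ is an indicator.

We study three problems.

- **(M)** $G=\mathcal N(\theta^*,I)$. The loss is $\|\hat\theta-\theta^*\|$.
- **(R)** $G$ is the law of $(x,y)$, where $x\sim\gamma$ and $y=\langle\theta^*,x\rangle+\nu$. The noise $\nu$ is independent of $x$. Its law is unknown and satisfies $\mathbb Ee^{\lambda\nu}\le e^{\lambda^2/2}$ for all $\lambda$. Selection may depend on both $x$ and $y$. The loss is $\|\hat\theta-\theta^*\|$.
- **(G)** $G=\mathcal N(\mu,\Sigma)$ with $\Sigma\succ0$. The loss is total variation distance.

No bound is placed on $\theta^*$, $\mu$ or $\Sigma$.

*Data:* We observe $n$ biased samples from an unknown $\alpha$-selection $P$ of $G$, and $m$ clean samples from $G$. All samples are independent.

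*Evaluation:* An estimator *succeeds* if its loss is at most $\varepsilon$ with probability at least $0.9$, for every $G$ and $P$.

### 2.1. Assumptions

**Assumption 1.** The lower bound $\alpha\in(0,1/2]$ is known, $d\ge2$, and $\varepsilon\le\varepsilon_0$ for a small absolute constant $\varepsilon_0$.

Write $L=\log(1/\alpha)$. Our bounds involve two quantities:
$$
H=\begin{cases}L^2/\varepsilon^2&\text{in (M) and (G)},\\ L/\varepsilon^2&\text{in (R)},\end{cases}
\qquad
D=\begin{cases}1&\text{in (M) and (R)},\\ d&\text{in (G)}.\end{cases}
$$
Running times count operations on real numbers and Gaussian draws.

## 3. Baselines and Lower Bounds

The natural baseline ignores the biased data. The sample mean, least squares and the empirical Gaussian succeed with $m=O(Dd/\varepsilon^2)$. The following theorem limits how far any estimator can improve on them.

**Theorem 1 (Lower Bounds).** *In each of the three problems, an estimator that succeeds satisfies:*

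*(a) $m\ge cD\min\{d,H\}/\varepsilon^2$, whatever the value of $n$;*

*(b) $m\ge cDd/\varepsilon^2$ if $n\le e^{cH}$.*

The proof is in Appendix A. Part (a) says that biased data can at best replace one factor of $d$ by $H$. Part (b) says that they save only a constant factor until their number is exponential in $H$.

## 4. Combined Estimators

We give two estimators that match part (a). The first uses few biased samples. The second is computationally efficient and also solves (G).

### 4.1. Definitions

*List estimator, for (M) and (R).* Let $N=\lceil e^{C_0H}\rceil$ for a large constant $C_0$. Let $\mathcal A$ be the class of intersections of at most $2N$ open or closed halfspaces, and let $\hat P$ be the empirical law of the biased data. Call $\theta$ *plausible* if some population $G_\theta$ of the model with parameter $\theta$ satisfies
$$
\hat P(A)\le G_\theta(A)/\alpha+1/(4N^2)\qquad\text{for all }A\in\mathcal A. \tag{1}
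$$

**Step 1:** List a maximal set of plausible parameters whose pairwise distances exceed $\varepsilon$.

**Step 2:** Return the member of the list with the smallest squared error on the clean data.

*Iterative estimator, for all three problems.*

**Step 1:** Compute a pilot estimate from the biased data.

**Step 2:** Shrink its error in rounds, using fresh data in each. The biased data supply a *safe set* $K$. The clean data supply a *probe*, which pushes a Gaussian point in the direction opposite to the residual. We perturb the point at random until it lands in $K$, and move the estimate along the average successful perturbation.

Section 4.5 specifies these operations.

### 4.2. Main Results

**Theorem 2 (List Estimator).** *In (M) and (R), let $n\ge de^{CH}$. The list has at most $e^{CH}$ members, and with probability $0.95$ one of them is within $\varepsilon$ of $\theta^*$. Run with $\varepsilon/4$ in place of $\varepsilon$, the estimator succeeds when $m\ge CH/\varepsilon^2$.*

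**Theorem 3 (Iterative Estimator).** *The iterative estimator succeeds with $d^{O(H)}$ biased samples and $d^{O(H)}$ time. It uses $O(DH/\varepsilon^2)$ clean samples in (M) and (G), and $O(H/\varepsilon^2+L^4)$ in (R).*

### 4.3. Comparison with Baselines

Using the baseline when $d\le H$, and Theorems 2 and 3 otherwise, gives Table 1. Every rate is tight by Theorem 1.

| Problem | Clean data only | Clean and biased data |
|---|---|---|
| (M) | $d/\varepsilon^2$ | $\min\{d/\varepsilon^2,\ L^2/\varepsilon^4\}$ |
| (R) | $d/\varepsilon^2$ | $\min\{d/\varepsilon^2,\ L/\varepsilon^4\}$ |
| (G) | $d^2/\varepsilon^2$ | $\min\{d^2/\varepsilon^2,\ dL^2/\varepsilon^4\}$ |

*Table 1. Optimal number of clean samples, up to absolute constants.*

*Biased Sample Size:* In (M) and (R), $e^{cH}$ biased samples give no saving beyond a constant factor, while $de^{CH}$ give the full saving.

### 4.4. Proof of Theorem 2

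The main step is a deterministic bound on the list.

**Lemma 1.** *If $\theta_1,\dots,\theta_N$ are plausible and their pairwise distances exceed $\varepsilon$, then $\log N\le CH$, where $C$ does not depend on $C_0$.*

*Proof.* **Case (M).** Translate so that $\theta_1=0$, and let $p_i$ be the density of $\mathcal N(\theta_i,I)$. Partition $\mathbb R^d$ according to the first index $i$ that minimizes $p_i$. Each cell lies in $\mathcal A$. Applying (1) to cell $i$ with $\theta_i$ and summing gives
$$\omega:=\int\min_ip_i\ge\alpha/2.$$
Let $\rho=\max_i\|\theta_i\|$. Since $\omega\le\int\sqrt{p_1p_i}=e^{-\|\theta_i\|^2/8}$, we have $\rho^2\le8\log(2/\alpha)$. Put $Z=\max_i\langle\theta_i,-x\rangle$ with $x\sim\gamma$. By (F2),
$$
\omega=\mathbb E\exp\Big(\min_i\big(\langle\theta_i,x\rangle-\|\theta_i\|^2/2\big)\Big)\le\mathbb Ee^{-Z}\le e^{-\mathbb EZ+\rho^2/2}.
$$
Hence $\mathbb EZ\le5\log(2/\alpha)$, and (F1) gives $\log N\le CL^2/\varepsilon^2$.

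**Case (R).** Let $W(x)=\max_{i,j}\langle\theta_i-\theta_j,x\rangle$. Partition the sample space according to the first maximizer $i$ and the first minimizer $j$ of $\langle\theta_\cdot,x\rangle$, and according to whether $y\le\langle\theta_i+\theta_j,x\rangle/2$. There are at most $2N^2$ cells, all in $\mathcal A$.

Apply (1) with $\theta_i$ where this inequality holds and with $\theta_j$ where it fails. Given $x$, the corresponding noise must be at most $-W(x)/2$ or at least $W(x)/2$. Each event has probability at most $e^{-W(x)^2/8}$. Summing over cells,
$$1\le(2/\alpha)\,\mathbb Ee^{-W^2/8}+1/2 .$$
With $\lambda^2=8\log(8/\alpha)$, it follows that
$$\Pr[W(x)\le\lambda]\ge\alpha/8. \tag{2}$$

Work in the span of $\Delta=\operatorname{conv}\{\theta_i-\theta_j\}$, with unit ball $\mathbb B$. The event in (2) is the symmetric convex set $S=\lambda\Delta^\circ$. If $\|u\|\le\rho$, symmetry gives $\gamma(S+u)\ge e^{-\rho^2/2}\gamma(S)$. Thus at most $(8/\alpha)e^{\rho^2/2}$ such translates are pairwise disjoint, and the covering number satisfies
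$$\mathsf N(\rho\mathbb B,2S)\le(8/\alpha)e^{\rho^2/2}.$$
By entropy duality (F3), with $\rho=C\lambda/\varepsilon$,
$$
\log N\le\log\mathsf N\big(\Delta,\tfrac\varepsilon2\mathbb B\big)\le C\log\mathsf N(\mathbb B,c\varepsilon\Delta^\circ)\le C\big(\log(8/\alpha)+\lambda^2/\varepsilon^2\big)\le CL/\varepsilon^2 .\qquad\square
$$

*Proof of Theorem 2.* For $C_0$ large, Lemma 1 shows that the list has fewer than $N$ members. By (F4), $n\ge CdN^5\log N$ ensures $\sup_{A\in\mathcal A}|\hat P(A)-P(A)|\le1/(4N^2)$ with probability $0.95$. Then $\theta^*$ is plausible, so by maximality some member $\theta'$ is within $\varepsilon$ of it.

Let $\theta$ be a member with $\|\theta-\theta^*\|>4\varepsilon$, and put $u=\|\theta-\theta'\|>3\varepsilon$. On one clean sample, the squared error of $\theta$ minus that of $\theta'$ has mean at least $u^2-2u\varepsilon\ge u^2/3$. Its centered subexponential norm is at most $C(u^2+u)$. By Bernstein's inequality, $\theta$ ties or beats $\theta'$ with probability at most $e^{-cm\varepsilon^2}$. A union bound over the list finishes the proof. $\square$

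### 4.5. Proof of Theorem 3

In (G), we estimate $\mu$ by the mean of $Cd/\varepsilon^2$ clean samples. To estimate $\Sigma$, we replace pairs $x,x'$ from either source by $(x-x')/\sqrt2$. The clean law becomes $\mathcal N(0,\Sigma)$, and the biased law becomes an $\alpha^2$-selection of it.

*One round.* A round starts with an estimate and a bound $r\ge\varepsilon$ on its error. We recenter all data at the estimate: we subtract it in (M), replace $y$ by its residual in (R), and whiten in (G). The clean law is then $\mathcal N(\theta,I)$, the regression with coefficient $\theta$, or $\mathcal N(0,I+\theta)$. In each case the residual parameter satisfies $\|\theta\|\le r$. In (M) and (G) we will always have $r\le C\sqrt L$.

Fix large constants $C_*$ and $\kappa$, and set
$$
R=\begin{cases}C_*L/r&\text{in (M), (G)},\\ C_*\sqrt L\,(1+1/r)&\text{in (R)},\end{cases}
\qquad\sigma=\kappa^{-3},\qquad s=\frac{\kappa^2R^2}{\sigma^2}.
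$$
Then $R\ge1$ and $s=O(H)$. In (G) we also have $R\ge1+r$, and we will ensure that
$$\|\theta\|_{\rm op}\le\sigma r/R. \tag{3}$$

In (M) and (R), let $Q(x)=\langle\theta,x\rangle$ and $B=0$. In (G), let
$$Q(x)=x^\top Bx-\operatorname{tr}B,\qquad B=\theta(I+\theta/4)^{-1}.$$
In (G), condition (3) gives
$$\|B\|\le2r,\qquad\|B\|_{\rm op}\le2\sigma r/R,\qquad\|B-\theta\|\le\sigma r,\qquad\langle B,\theta\rangle\ge0.8\|\theta\|^2.$$

The estimator does not know $Q$. The next two lemmas describe what each source reveals about it. They are proved in Appendix B.

**Lemma 2 (Safe Set).** *With $d^{O(s)}/\delta$ biased samples and time, we can construct a set $K$, with membership testable in time $d^{O(s)}$, such that with probability $1-\delta$,*
$$\gamma(K)\ge e^{-R^2}\qquad\text{and}\qquad\gamma\big(K\cap\{Q<-Rr/16\}\big)\le e^{-16s}. \tag{4}$$

**Lemma 3 (Probe).** *Take a batch of $b$ clean samples, with $b\ge d$ in (G), and an independent $g\sim\gamma$. We can compute a vector $z$ that admits a coupling*
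$$z=\xi+t\bar\theta+e,$$
*where $\xi\sim\gamma$ is independent of $g$, and:*

- *in (M), $\bar\theta=\theta$, $t=\sqrt b$ and $\|e\|_{L^4}\le C$;*
- *in (R), $\bar\theta=\theta$, $t=\sqrt{b/(2+2r^2)}$ and $\|e\|_{L^4}\le C$;*
- *in (G), $\bar\theta=\theta g$, $t=\sqrt{b/d}$ and $\|e\|_{L^4}\le C(1+r)$. Here $z=t(\hat S-I)g$, where $\hat S$ is the second moment matrix of the batch.*

Choose the smallest permitted $b$ for which $\eta:=R/(tr)\le\sigma$, and form the point
$$v=\sqrt{1-\sigma^2-\eta^2}\,g-\eta z.$$
Draw $J=\lceil e^{6s}\rceil$ independent vectors $h_i\sim\gamma$. Let $h^*$ be the first with $v+\sigma h_i\in K$, or $h_1$ if there is none. Define
$$V=\sigma h^*\ \text{ in (M), (R)},\qquad V=\sigma(h^*v^\top+vh^{*\top})\ \text{ in (G)}.$$
Let $\bar V$ be the average of $\lceil d^2R^2\rceil$ copies of $V$ that share the batch and use fresh $g$ and $h_i$.

The key lemma says that $\bar V$ is correlated with $\theta$ and that its size does not depend on $d$.

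**Lemma 4 (Direction).** *Fix $K$ satisfying (4). If $\kappa$ is a large enough absolute constant, then $\mathbb E\|\bar V\|^2\le C_1^2R^2$ for an absolute constant $C_1\ge1$. If also $\|\theta\|\ge r/2$, then $\langle\theta,\mathbb E\bar V\rangle\ge Rr/8$.*

*Proof.* In this proof, $C$ does not depend on $\kappa$. Write $v=v_0-w$, where
$$v_0=\sqrt{1-\sigma^2-\eta^2}\,g-\eta\xi\sim\mathcal N(0,(1-\sigma^2)I),\qquad w=(R/r)\bar\theta+\eta e .$$
By Lemma 3, $\|\eta e\|_{L^4}\le C\sigma R$ and $\|w\|_{L^4}\le CR$.

**(i) Size.** For any unit vector $u$, we have $\langle u,h^*\rangle\le\max_i\langle u,h_i\rangle$. So, given the batch and $g$, the mean of $\sigma h^*$ has norm at most $\sigma\sqrt{2\log J}\le C\kappa R$.

In (G), $v=Mg$, where the matrix
$$M=\sqrt{1-\sigma^2-\eta^2}\,I-(R/r)\theta-\eta t(\hat S-I-\theta)$$
is determined by the batch. By (3) and (F5), $\mathbb E\|M\|_{\rm op}^2\le C$. For symmetric $A$ with $\|A\|=1$,
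$$\mathbb E[\langle A,V\rangle\mid\text{batch}]\le C\kappa R\;\mathbb E_g\|AMg\|\le C\kappa R\|M\|_{\rm op}.$$
In all three problems, therefore,
$$\mathbb E\big\|\mathbb E[V\mid\text{batch}]\big\|^2\le C\kappa^2R^2. \tag{5}$$
Also $\mathbb E\|V\|^2\le C(d+R^2)(d+\log J)$. After averaging $\lceil d^2R^2\rceil$ copies, the conditional variance contributes at most $R^2$ times a constant depending on $\kappa$. This proves the first claim. From now on, assume $\|\theta\|\ge r/2$.

**(ii) The probe makes $Q$ negative.** Let $\bar Q(v)=\mathbb E_{h\sim\gamma}Q(v+\sigma h)$. Then
$$\bar Q(v)=\bar Q(v_0)-\langle\nabla Q(v_0),w\rangle+w^\top Bw.$$
The first term has mean zero and $L^2$ norm at most $Cr$. The last has $L^2$ norm at most $C\sigma Rr$. Moreover, $\|\nabla Q(v_0)\|_{L^4}\le Cr$.

The quantity $\mathbb E\langle\nabla Q(v_0),\bar\theta\rangle$ equals $\|\theta\|^2$ in (M) and (R). In (G) it equals $2\sqrt{1-\sigma^2-\eta^2}\,\langle B,\theta\rangle\ge\|\theta\|^2$. Hence
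$$\mathbb E\bar Q(v)\le-Rr/4+C\sigma Rr,\qquad\|\bar Q(v)\|_{L^2}\le CRr. \tag{6}$$

**(iii) The perturbation restores $Q$.** Let $x^*=v+\sigma h^*$. We claim that
$$\Pr[Q(x^*)<-Rr/16]\le C\kappa^{-4}. \tag{7}$$
For a set $S$, write $p_S(u)=\Pr_{h\sim\gamma}[u+\sigma h\in S]$. A change of measure and Cauchy–Schwarz give
$$p_S(u)^2\le p_S(u')\exp(\|u-u'\|^2/\sigma^2). \tag{8}$$

Since $\mathbb Ep_K(v_0)=\gamma(K)$, the closed set $K_0=\{p_K\ge e^{-R^2}/2\}$ contains $v_0$ with probability at least $e^{-R^2}/2$. By (F2), $\|\operatorname{dist}(v_0,K_0)\|_{L^4}\le CR$. So the event
$$\mathcal E=\{\|w\|\le\kappa R,\ \operatorname{dist}(v_0,K_0)\le\kappa R\}$$
fails with probability at most $C\kappa^{-4}$.

On $\mathcal E$, inequality (8) gives $p_K(v)\ge\frac14e^{-2R^2-4s}\ge e^{-5s}$. All $J$ draws then miss $K$ with probability at most $\exp(-e^s)$.

Let $S=K\cap\{Q<-Rr/16\}$. By (8) and (4), the probability that $\mathcal E$ holds and some draw lands in $S$ is at most
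$$Je^{s/2}\,\mathbb E\sqrt{p_S(v_0)}\le Je^{s/2}\sqrt{\gamma(S)}\le2e^{-s}.$$
Since $s\ge\kappa^8$, these bounds prove (7).

**(iv) The gain comes from the linear term.** Expand
$$Q(x^*)=\bar Q(v)+\sigma\langle\nabla Q(v),h^*\rangle+\sigma^2(h^{*\top}Bh^*-\operatorname{tr}B).$$
Bound the last two terms by their largest absolute values over $h_1,\dots,h_J$, which are independent of $v$. Since $\|\nabla Q(v)\|_{L^2}\le Cr$, the middle term has $L^2$ norm at most $C\sigma r\sqrt s=C\kappa Rr$. By (F5), the last has $L^2$ norm at most
$$C\sigma^2(\|B\|\sqrt s+\|B\|_{\rm op}\,s)\le C\sigma\kappa^2Rr=CRr/\kappa.$$
With (6), this gives $\|Q(x^*)\|_{L^2}\le C\kappa Rr$. By (7) and Cauchy–Schwarz,
$$\mathbb EQ(x^*)\ge-Rr/16-CRr/\kappa.$$
Taking expectations in the expansion and using (6) again,
$$\sigma\,\mathbb E\langle\nabla Q(v),h^*\rangle\ge(3/16-C/\kappa)Rr.$$
The left side is $\langle\theta,\mathbb EV\rangle$ in (M) and (R). In (G) it is $\langle B,\mathbb EV\rangle$, which by (5) differs from $\langle\theta,\mathbb EV\rangle$ by at most $C\sigma\kappa Rr$. Taking $\kappa$ large completes the proof. $\square$

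**Lemma 5 (Contraction).** *There is an absolute constant $c_1>0$ such that, with $O(1/\delta)$ batches, a round finds $u$ satisfying $\|\theta-u\|\le(1-c_1)r$ with probability $1-2\delta$.*

*Proof.* Condition on a set $K$ satisfying (4). Let $\hat V$ be the average of $\bar V$ over $\lceil256C_1^2/\delta\rceil$ independent batches. By Chebyshev's inequality, $\|\hat V-\mathbb E\bar V\|\le R/16$ with probability $1-\delta$. In that case $\|\hat V\|\le2C_1R$.

Set $u=\lambda r\hat V/R$ with $\lambda=1/(64C_1^2)$. If $\|\theta\|<r/2$, then $\|\theta-u\|\le3r/4$. Otherwise $\langle\theta,\hat V\rangle\ge Rr/16$, so
$$\|\theta-u\|^2\le r^2(1-\lambda/8+4C_1^2\lambda^2)=r^2(1-\lambda/16).\qquad\square$$

It remains to start the iteration. In (G), let $a=c_2\varepsilon^2/L$ for a small constant $c_2$. We first whiten using $Cd/a^2=O(dH/\varepsilon^2)$ clean samples. By (F5), with probability $0.99$ the covariance $\Sigma$ then lies in the convex set
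$$\mathcal C=\{S=S^\top:\|S-I\|_{\rm op}\le a\}.$$
Frobenius projection onto $\mathcal C$ amounts to clipping eigenvalues. The next lemma is proved in Appendix B.

**Lemma 6 (Pilot).** *From $\operatorname{poly}(d/\alpha)$ biased samples we can compute an estimate whose error is at most $r_0$ with probability $0.99$. Here $r_0=C\sqrt L$ in (M) and (G), and $r_0=C\alpha^{-3/2}$ in (R). In (G), the error is in Frobenius norm and the estimate lies in $\mathcal C$.*

*Proof of Theorem 3.* Let $r_j=(1-c_1/2)^jr_0$, and let $j^*$ be the first index with $r_{j^*}\le\varepsilon$. For $0\le j<j^*$, run a round with $\delta_j=1/(400(j^*-j)^2)$. With probability $0.99$, every round succeeds. We show that the error after $j$ rounds is then at most $r_j$.

In (M) and (R), take $r=r_j$ and add $u$ to the estimate. The claim follows from Lemma 5.

In (G), let $\Sigma_j\in\mathcal C$ be the current estimate. The residual is $\theta=\Sigma_j^{-1/2}(\Sigma-\Sigma_j)\Sigma_j^{-1/2}$. It satisfies $\|\theta\|\le r:=r_j/(1-a)$ and $\|\theta\|_{\rm op}\le3a$. Since $\sigma r/R\ge\sigma\varepsilon^2/(C_*L)$, condition (3) holds for small $c_2$. Let $\Sigma_{j+1}$ be the projection of $\Sigma_j+\Sigma_j^{1/2}u\Sigma_j^{1/2}$ onto $\mathcal C$. Then
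$$\|\Sigma_{j+1}-\Sigma\|\le\frac{1+a}{1-a}(1-c_1)r_j\le r_{j+1}.$$
Together with the estimate of $\mu$, Pinsker's inequality gives a final total variation error of $O(\varepsilon)$. We rescale $\varepsilon$ by a constant.

We now count samples. In (M) and (G), a batch in round $j$ has size $O(DL^2/r_j^4)$. The radii are geometric, so the number of clean samples is
$$\sum_{j<j^*}O\big((j^*-j)^2DL^2/r_j^4\big)=O(DL^2/\varepsilon^4).$$
In (R), a batch has size $O(L(1+r_j^{-4}))$ and $j^*=O(L+\log(1/\varepsilon))$. The corresponding sum is $O(L/\varepsilon^4+L^4)$. Finally, $s=O(H)$ in every round and $j^*=O(H)$. The time and the number of biased samples are therefore $d^{O(H)}$. $\square$

### 4.6. Binary Covariates

The dimension-free rate for regression depends on the covariate distribution. With bounded covariates, any bias of small $\ell_1$ norm is consistent with the biased data, and the clean sample must pay to locate its support.

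**Theorem 4.** *In (R), let $x$ instead be uniform on $\{-1,1\}^d$. Assume $\|\theta^*\|\le1$ and $d\ge H^2$. Then $m=O(L\log d/\varepsilon^4)$ suffices with $n=d^{O(H)}$, and $m=\Omega(L\log d/\varepsilon^4)$ is necessary for every $n$.*

The proof is in Appendix A.

### 4.7. Remarks

*No clean data:* Step 1 of the list estimator uses only biased samples. In (M) and (R), arbitrary selection therefore leaves only $e^{O(H)}$ candidates at resolution $\varepsilon$, however large $d$ is.

*Known covariance in (M):* This assumption cannot be dropped. For a unit vector $u$ and $r=4\varepsilon$, the density of $\gamma$ is at most $\sqrt{1+r}\,e^{r/2}\le2$ times that of $\mathcal N(ru,I+ruu^\top)$. So $\gamma$ is a $\frac12$-selection of all these populations. Applying Lemma 7 below to a packing of the sphere shows that estimating the mean then needs $\Omega(d/\varepsilon^2)$ clean samples.

## 5. Discussion and Conclusions

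A sample filtered by an arbitrary rule does not identify the population, but it can remove a full factor of the dimension from the amount of clean data required. The reason is that selection only deletes observations, which forces all explanations of the biased data to overlap.

The saving matters when the dimension is large and the target accuracy is moderate. Theorem 1(b) shows that this restriction is inherent. For very small $\varepsilon$, one must assume more about the rule or collect more clean data.

Several questions remain. Our efficient estimator uses $d^{O(H)}$ biased samples, whereas $de^{O(H)}$ suffice statistically in (M) and (R). We do not know whether efficient algorithms must pay this gap, nor the optimal biased sample size in (G). We also do not know whether the additive $L^4$ in Theorem 3 can be removed.

## Appendix A. Lower Bounds and Binary Covariates

**Lemma 7.** *Let $\{G_\theta:\theta\in\mathcal T\}$ be a finite family of at least two populations, with pairwise loss greater than $2\varepsilon$ and $\mathrm{KL}(G_\theta\|G_0)\le C\varepsilon^2$ for some $G_0$. Suppose each has an $\alpha$-selection within total variation $\tau$ of a common law $P_0$, where $n\tau\le0.01$. Then success requires $m\ge c\log|\mathcal T|/\varepsilon^2$.*

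*Proof.* Draw $\theta$ uniformly from $\mathcal T$, and give the estimator biased data from $P_0$. It still identifies $\theta$ with probability $0.89$. By Fano's inequality, the data carry at least $\frac13\log|\mathcal T|$ nats about $\theta$. The biased data carry none, and the clean data carry at most $Cm\varepsilon^2$. $\square$

### A.1. Proof of Theorem 1

We use families $\mathcal T_k$ indexed by an integer $k$. Write $\ell_\theta=\log(dG_\theta/dG_0)$.

In (M) and (R), let $r=4\varepsilon$, take standard normal noise in (R), and let $G_0$ have parameter zero. By a volume argument, the ball of radius $r$ in the first $k$ coordinates contains at least $2^k$ points with pairwise distances greater than $2\varepsilon$. These form $\mathcal T_k$. The divergences are at most $r^2/2$.

In (G), let $k\le d/2$ and $G_0=\gamma$. Take the populations $\mathcal N(0,I+a\Pi)$, where $\Pi$ ranges over the projections in (F7) and $a=C\varepsilon/\sqrt k\le1$. By (F8), their pairwise distances exceed $2\varepsilon$ when $C$ is large. The divergences are at most $ka^2/4$.

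In every case $\log|\mathcal T_k|\ge cDk$.

**Part (a).** Let $k$ be the smaller of $\lfloor d/2\rfloor$ and $\lfloor c'H\rfloor$, for a small constant $c'$. For $\varepsilon_0$ small, $k\ge c\min\{d,H\}$. It suffices to show that
$$\omega:=\mathbb E_{G_0}\exp(\min_\theta\ell_\theta)\ge\alpha.$$
Indeed, the law with density $\exp(\min_\theta\ell_\theta)/\omega$ relative to $G_0$ is then an $\alpha$-selection of every $G_\theta$, and Lemma 7 applies with $\tau=0$. Let $x'$ denote the first $k$ coordinates of $x$.

- In (M), $\ell_\theta\ge-r\|x'\|-r^2/2$. By Jensen's inequality, $\omega\ge\exp(-r\sqrt k-r^2/2)$.
- In (R), $\ell_\theta\ge-r|y|\|x'\|-r^2\|x'\|^2/2$. So $\omega\ge\exp(-r\sqrt k-r^2k/2)$.
- In (G), $\ell_\theta\ge-\frac k2\log(1+a)$. So $\omega\ge\exp(-C\varepsilon\sqrt k)$.

Since $L\ge\log2$, each bound is at least $e^{-L}$ when $c'$ and $\varepsilon_0$ are small.

**Part (b).** Take $k=\lfloor d/2\rfloor$. Let $P_0=G_0$ in (M) and (G). In (R), let $P_0$ be $G_0$ conditioned on $|y|\le2$. In every case $P_0\le G_0/0.95$. The event $E_\theta=\{\ell_\theta\ge-L/2\}$ fails under $P_0$ with probability at most $\tau=e^{-c''H}$, for the following reasons.

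- In (M), $\ell_\theta\sim\mathcal N(-\|\theta\|^2/2,\|\theta\|^2)$.
- In (R), $\ell_\theta=y\langle\theta,x\rangle-\langle\theta,x\rangle^2/2$. Since $|y|\le2$, failure forces $|\langle\theta,x\rangle|>\sqrt L/6$.
- In (G), $\ell_\theta\ge\frac a{2(1+a)}(\|\Pi x\|^2-k)-ka^2/2$, and $\Pr[\chi_k^2\le k-2\sqrt{ku}]\le e^{-u}$.

For $\varepsilon_0$ small, $\tau\le0.1$. Hence
$$P_0(\cdot\mid E_\theta)\le G_\theta/(0.95\cdot0.9\sqrt\alpha)\le G_\theta/\alpha.$$
This $\alpha$-selection is within $\tau$ of $P_0$, so Lemma 7 applies whenever $n\le e^{cH}$. $\square$

### A.2. Proof of Theorem 4

For the upper bound, run the list estimator on the unit ball with $N=\lceil d^{C_0H}\rceil$. The derivation of (2) did not use the law of $x$. The function $W$ is convex and $2$-Lipschitz, so (2) and (F2) give $\mathbb EW(x)\le C\sqrt L$. For $g\sim\gamma$, conditioning on the magnitudes of its coordinates and applying the contraction principle gives
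$$\mathbb EW(g)\le\mathbb E\|g\|_\infty\cdot\mathbb EW(x)\le C\sqrt{L\log d}.$$
By (F1), Lemma 1 now holds with $H\log d$ in place of $H$. The rest of the proof of Theorem 2 is unchanged, since $x$ is isotropic and subgaussian.

For the lower bound, let $k=\lfloor c'H\rfloor$ and $r=4\varepsilon$, and take standard normal noise. The Gilbert–Varshamov bound gives $e^{ck\log(d/k)}$ vectors, each with $k$ nonzero entries equal to $r/\sqrt k$, at pairwise distances greater than $2\varepsilon$. They satisfy $|\langle\theta,x\rangle|\le r\sqrt k$. As in part (a) above, $\omega\ge\exp(-r\sqrt k-r^2k/2)\ge\alpha$. Since $\log(d/k)\ge\frac12\log d$, Lemma 7 gives the result. $\square$

## Appendix B. Lemmas for the Iterative Estimator

*Proof of Lemma 2.* Define $Uf(x)=\mathbb E_{g\sim\gamma}f(x/2+\sqrt3g/2)$. If $f$ is the density of $X$ relative to $\gamma$, then $Uf$ is that of $X/2+\sqrt3g/2$. We first exhibit a density $f$, from which the biased data provide samples, such that
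$$\|f\|_{L^2(\gamma)}\le\Gamma:=e^{CL},\qquad Uf(x)\ge1/4\ \Longrightarrow\ Q(x)\ge-Rr/16. \tag{9}$$

In (M), let $f$ be the density of the biased data. Then $f\le\alpha^{-1}e^{\langle\theta,x\rangle-\|\theta\|^2/2}$. So $\|f\|_{L^2}\le e^{r^2/2}/\alpha$ and $Uf\le\alpha^{-1}e^{Q/2}$.

In (G), let $f$ again be the density of the biased data. Then $\|f\|_{L^2}\le\alpha^{-2}\det(I-\theta^2)^{-1/4}\le\alpha^{-2}e^{r^2}$. Smoothing turns $\mathcal N(0,I+\theta)$ into $\mathcal N(0,I+\theta/4)$. Using $\log(1+u)\ge u/(1+u)$,
$$Uf(x)\le\alpha^{-2}\exp\big(\tfrac18x^\top Bx-\tfrac12\log\det(I+\theta/4)\big)\le\alpha^{-2}e^{Q(x)/8}.$$

In (R), let $\Lambda^2=2(1+r^2)\log(4/\alpha)$, and discard biased samples with $|y|>\Lambda$. This removes at most half of the mass of $P$. Let $f$ be the density of the remaining covariates. Then
$$f(x)\le(2/\alpha)\Pr_\nu\big[|\langle\theta,x\rangle+\nu|\le\Lambda\big]\le2/\alpha.$$
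The variable $\sqrt3\langle\theta,g\rangle/2+\nu$ is subgaussian with variance proxy $1+r^2$. So if $Q(x)<-6\Lambda$, then
$$Uf(x)\le(2/\alpha)e^{-2\Lambda^2/(1+r^2)}<1/4.$$

In each case, (9) holds for $C_*$ large. For $C_*$ large we also have $\tau:=e^{-16s}\le e^{-R^2}\le1/(8\Gamma^2)$.

Next, let $\psi_\beta$ be the orthonormal Hermite polynomials, and let $\hat f_\beta$ be the average of $\psi_\beta$ over $n'$ samples from $f$. Set
$$F=\sum_{|\beta|\le k}2^{-|\beta|}\hat f_\beta\psi_\beta,\qquad K=\{F\ge3/8\}.$$
By (F6), truncation at degree $k$ contributes at most $4^{-k}\Gamma^2$ to $\|F-Uf\|_{L^2}^2$. Since $\int\psi_\beta^2f\,d\gamma\le3^{|\beta|}\Gamma$, sampling contributes at most $(d+1)^k\Gamma/n'$ in expectation. Taking $k=O(s)$ and $n'=d^{O(s)}/\delta$ gives $\|F-Uf\|_{L^2}^2\le\tau/64$ with probability $1-\delta/2$. In (R), $4n'$ biased samples leave at least $n'$ after discarding, with probability $1-\delta/2$.

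On these events, $\gamma(|F-Uf|>1/8)\le\tau$. Together with (9), this proves the second part of (4). The Paley–Zygmund inequality gives $\gamma(Uf\ge1/2)\ge1/(4\Gamma^2)$. Hence $\gamma(K)\ge1/(4\Gamma^2)-\tau\ge e^{-R^2}$. $\square$

*Proof of Lemma 3.* In (M), take $z$ to be $\sqrt b$ times the batch mean. Then $e=0$.

In (R), let $X$ and $Y$ be the design matrix and response vector of the batch, and let $\zeta^2=2b(1+r^2)$. Draw an independent $g'\sim\gamma$, which we count as part of the batch. Set
$$z=X^\top Y/\zeta+\sqrt{1-\|Y\|^2/\zeta^2}\;g'\quad\text{if }\|Y\|\le\zeta,\qquad z=g'\quad\text{otherwise}.$$
Let $u$ be a unit vector with $\theta=\|\theta\|u$. The part of $X$ orthogonal to $u$ is independent of $Y$, so the part of $z$ orthogonal to $u$ is exactly standard Gaussian. Complete it to $\xi$ with an independent Gaussian coordinate along $u$.

It remains to control the component along $u$. The variable $u^\top X^\top Y/\zeta$ has mean $b\|\theta\|/\zeta=t\|\theta\|$ and centered $L^4$ norm at most $C$. The event $\|Y\|>\zeta$ has probability at most $e^{-cb}$ by Bernstein's inequality, and $t\|\theta\|\le\sqrt b$. Therefore $\|e\|_{L^4}\le C+\sqrt b\,e^{-cb/4}\le C$.

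In (G), write $\Sigma=I+\theta$ and $\hat S=\Sigma^{1/2}ZZ^\top\Sigma^{1/2}/b$, where $Z$ is a $d\times b$ standard Gaussian matrix. Let $u=\Sigma^{1/2}g$, and let $\Pi$ be the projection onto $u^\perp$. Given $g$, the vector $Z^\top u$ and the matrix $\Pi Z$ are independent. So
$$ZZ^\top u=\chi^2u+\chi\|u\|\,\Pi\xi,$$
where $\chi^2\sim\chi_b^2$, $\xi\sim\gamma$ and $g$ are independent. With $\rho=\chi\|u\|/\sqrt{bd}$, this gives $z=\xi+t\theta g+e$, where
$$e=t(\chi^2/b-1)\Sigma g+(\rho-1)\Sigma^{1/2}\Pi\xi+(\Sigma^{1/2}-I)\Pi\xi-(I-\Pi)\xi .$$
The first and last terms have $L^4$ norm at most $C$. The third has $L^4$ norm at most $Cr$, because $\|\Sigma^{1/2}-I\|\le r$.

For the second, note that $\big|\|u\|-\|g\|\big|\le\|(\Sigma^{1/2}-I)g\|$. Since $b\ge d$, concentration of $\chi$ and $\|g\|$ gives $\|\rho-1\|_{L^4}\le C(1+r)/\sqrt d$. As $\xi$ is independent of $\rho$, the second term has $L^4$ norm at most $C(1+r)$. $\square$

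*Proof of Lemma 6.* In (M), for a unit vector $u$ and $\lambda>0$, Jensen's inequality gives
$$\lambda\,\mathbb E_P\langle u,x-\theta^*\rangle\le L+\lambda^2/2.$$
So the mean of $P$ is within $\sqrt{2L}$ of $\theta^*$. The average of $Cd/\alpha$ samples is within $1$ of that mean with probability $0.99$.

In (R), for a unit vector $u$ we have $P(|\langle u,x\rangle|\le\alpha/2)\le0.4$. So $\mathbb E_Pxx^\top\succeq\alpha^2I/8$. With $Cd^2/\alpha^5$ samples, the following hold with probability $0.99$: the empirical second moment matrix is at least $\alpha^2I/16$, and the average of $\nu^2$ is at most $C/\alpha$. The in-sample squared prediction error of least squares is at most that average. Its parameter error is therefore at most $C\alpha^{-3/2}$.

In (G), let $M=\mathbb E_Pxx^\top$. With $Cd^2/\alpha^2$ samples, its empirical version satisfies $\|\hat M-M\|\le1$ with probability $0.99$. Let $\Sigma_0$ be the projection of $\hat M$ onto $\mathcal C$, and let $A=\Sigma_0-\Sigma$. Then $\|A\|_{\rm op}\le2a$. For a small constant $\lambda$, Jensen's inequality and (F5) give
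$$\lambda\langle A,M-\Sigma\rangle\le2L+C\lambda^2\|A\|^2.$$
Hence $\langle A,M-\Sigma\rangle\le CL+\|A\|^2/4$. Since $\Sigma\in\mathcal C$, the projection property yields
$$\|A\|^2\le\langle A,\hat M-\Sigma\rangle\le\|A\|+CL+\|A\|^2/4,$$
so $\|A\|\le C\sqrt L$. $\square$

## Appendix C. Standard Results

Below, $g\sim\gamma$. Results without a citation can be found in Ledoux and Talagrand (1991) or Vershynin (2018).

**(F1) Sudakov minoration.** If $\theta_1,\dots,\theta_N$ have pairwise distances at least $\varepsilon$, then $\mathbb E\max_i\langle\theta_i,g\rangle\ge c\varepsilon\sqrt{\log N}$.

**(F2) Concentration.** If $\phi$ is $\rho$-Lipschitz, then $\mathbb Ee^{\lambda(\phi(g)-\mathbb E\phi(g))}\le e^{\lambda^2\rho^2/2}$ for all $\lambda$. If $\phi$ is also convex and $x$ is uniform on $\{-1,1\}^d$, then $\Pr[|\phi(x)-\mathbb E\phi(x)|\ge u]\le Ce^{-cu^2/\rho^2}$.

**(F3) Entropy duality** (Artstein et al. 2004). Let $\mathsf N(A,A')$ be the least number of translates of $A'$ that cover $A$. Every symmetric convex body $\Delta$ satisfies $\log\mathsf N(\Delta,\mathbb B)\le C\log\mathsf N(\mathbb B,c\Delta^\circ)$, where $\mathbb B$ is the Euclidean unit ball and $\Delta^\circ$ is the polar body.

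**(F4) Uniform convergence.** Intersections of at most $k\ge2$ halfspaces in $\mathbb R^{d+1}$ have VC dimension $O(dk\log k)$. Over a class of VC dimension $q$, $\mathbb E\sup_A|\hat P(A)-P(A)|\le C\sqrt{q/n}$.

**(F5) Quadratic forms.** For symmetric $A$ and $|\lambda|\le c/\|A\|_{\rm op}$, we have $\log\mathbb Ee^{\lambda(g^\top Ag-\operatorname{tr}A)}\le C\lambda^2\|A\|^2$. The second moment matrix $\hat S$ of $b\ge d$ samples from $\mathcal N(0,\Sigma)$ satisfies $\mathbb E\|\hat S-\Sigma\|_{\rm op}^2\le C\|\Sigma\|_{\rm op}^2d/b$.

**(F6) Hermite polynomials** (O'Donnell 2014). We have $U\psi_\beta=2^{-|\beta|}\psi_\beta$ and $\|\psi_\beta\|_{L^4(\gamma)}^2\le3^{|\beta|}$.

**(F7) Packing projections** (Pajor 1998). For $1\le k\le d/2$, there are $2^{k(d-k)}$ orthogonal projections of rank $k$ with pairwise Frobenius distances at least $c\sqrt k$.

**(F8) Distance between Gaussians** (Devroye et al. 2018). The total variation distance between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,\Sigma')$ is at least $\frac1{100}\min\{1,\|\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}-I\|\}$.
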